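# The Asymmetry of Interaction Complexity: Sharp Error Terms in Hu's Theorem for Kolmogorov Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction information of $q$ random variables does not depend on their order. Its algorithmic counterpart, the interaction complexity of $q$ strings, is symmetric only up to a constant depending on $q$. We ask how large this constant is and whether a better definition could remove it. For every universal prefix-free machine, the largest change caused by reordering is asymptotic to $2^q\sqrt{q/2\pi}\,\log_2 q$ as $q\to\infty$. Moreover, every function of $q$ strings obeys a trade-off between its asymmetry and the accuracy with which its expectation matches interaction information. Up to lower-order terms, interaction complexity lies on the optimal trade-off line. The same method shows that the worst-case error in Hu's theorem for Chaitin's complexity, with $n$ variables and degree $q\ge2$, is
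$$\tfrac14\tbinom{q}{\lfloor q/2\rfloor}\,q\,\max(n-q,0)+O\big(2^q(n+\log q)\big).$$
Finally, we find the optimal coefficients of $K(P)$ in the comparison of expected interaction complexity with interaction information, for computable distributions $P$ of finite entropy.

## 1 Introduction

An information diagram represents entropies and interaction informations as the sizes of regions in a Venn diagram. Hu's theorem [1, 2] justifies this picture. One immediate consequence is that interaction information is symmetric, since an intersection of sets does not depend on their order.

Lang, Baudot, Quax, and Forré [3] carried the theorem over to Kolmogorov complexity. Starting from the chain rule of Levin, Gács, and Chaitin [4, 5], they defined the *interaction complexity* $Kc_q(x_1;\dots;x_q)$ of $q$ strings. They proved that it obeys Hu's theorem up to an additive constant, and that its expectation under a computable distribution $P$ of finite entropy is close to interaction information. For $n$ variables and degree $q$, their estimates of the two errors are
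$$O\big(2^q(q+1)\,n\log(n+1)\big)\quad\text{and}\quad O\big(2^q((q+1)\,n\log(n+1)+K(P))\big),\tag{1}$$
and they ask for improvements [3, Remarks 4.9 and 4.15, Section 6.3]. We know of no better bounds for general degree, and of no lower bounds.

We start from a question that does not seem to have been asked: *how much does the interaction complexity of $q$ strings depend on the order in which they are listed?* Changing the universal machine changes $Kc_q$ by $O(2^q)$, so one might expect reordering to have an effect of the same size.

The effect is larger, and its leading term does not depend on the machine. The reason is that strings can carry secret shares of the order in which they are listed. The order of a sublist is then expensive to describe until about half of the strings are present, and free afterwards. The alternating sum that defines $Kc_q$ multiplies this drop by a central binomial coefficient.

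Section 2 collects preliminaries. Section 3 contains the main result, which determines the asymmetry and the cost of reducing it by any other definition. Section 4 treats the error in Hu's theorem, and Section 5 the comparison with Shannon's quantities. Together they improve both estimates in (1) and show that the exponential dependence on $q$ is unavoidable. Section 6 discusses related work and open questions. The longer proofs are in the appendices.

### Preliminaries and Notation

We assume familiarity with entropy and prefix-free Kolmogorov complexity [6]. Logarithms are binary, $[q]=\{1,\dots,q\}$, and $r_+=\max(r,0)$. A universal prefix-free machine is fixed. Unless stated otherwise, **constants in $O(\cdot)$ depend only on this machine**.

Throughout, $q\ge2$ and
$$t=\lfloor q/2\rfloor,\qquad B_q=\binom{q}{\lfloor q/2\rfloor}\sim 2^q\sqrt{\frac{2}{\pi q}}.$$
We will use the elementary bounds
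$$B_{q-1}\le\frac{B_q}{2}\Big(1+\frac1q\Big),\qquad B_{q-2}\le\frac{B_q}{4}\cdot\frac{q}{q-1}.\tag{2}$$
We write $\beta_q^+$ and $\beta_q^-$ for the largest value of $\binom{q-1}{j}$ over even and odd $j$, respectively. The larger of the two is $B_{q-1}$.

## 2 Preliminaries on Interaction Complexity

This section recalls the facts about complexity that we need. It then introduces one tool for upper bounds and one for lower bounds.

### 2.1 Complexity and Entropy

Let $K$ be prefix-free complexity and $y^*$ the first shortest program for $y$. Chaitin's conditional complexity is $Kc(x\mid y)=K(x\mid y^*)$. For a computable distribution $P$, let $K(P)$ be the length of a shortest self-delimiting program that computes $P$ to any requested precision. We use three classical facts [4, 5, 6].

- **Chain rule.** $Kc(x\mid y)=K(x,y)-K(y)+O(1)$.
- **Noiseless coding.** For random strings $W,V$, we have $\operatorname E K(W)\ge H(W)$ and $\operatorname E Kc(W\mid V)\ge H(W\mid V)$.
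- **Coding theorem.** If a self-delimiting program of length $L$, given $y$, approximates a probability mass function $Q$ from below, then $K(x\mid y)\le L-\log Q(x)+O(1)$.

For a random string $W$ of finite entropy, put $\Delta(W)=\operatorname EK(W)-H(W)$. If $W$ has a computable law $P$, these facts give
$$0\le\Delta(W)\le K(P)+O(1).\tag{3}$$

**Lemma 2.1.** *For all strings $a,b,\tilde a,\tilde b$,*
$$Kc(\tilde a\mid\tilde b)\le Kc(a\mid b)+K(b\mid\tilde b)+K(\tilde a\mid a,\tilde b)+O(1).$$

*Proof.* This is a form of the triangle inequality in [7]. Up to additive constants,
$$K(a,\tilde b)\le K(b)+Kc(\tilde b\mid b)+Kc(a\mid b)=K(b,\tilde b)+Kc(a\mid b).$$
Subtracting $K(\tilde b)$ gives $Kc(a\mid\tilde b)\le K(b\mid\tilde b)+Kc(a\mid b)+O(1)$. Now append a program for $\tilde a$ given $(a,\tilde b)$. ∎

**Lemma 2.2.** *Let $W$ have finite expected complexity. If $V$ is a function of $W$ and $K(V\mid W)\le L$ always holds, then $\Delta(W)\ge\Delta(V)-L-O(1)$.*

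*Proof.* Up to additive constants, $K(W)+L\ge K(W,V)=K(V)+Kc(W\mid V)$. Take expectations and use $\operatorname EKc(W\mid V)\ge H(W)-H(V)$. ∎

### 2.2 Interaction Terms as Alternating Sums

Let $y'$ be the standard self-delimiting code of $y$. For strings $y_1,\dots,y_q$ and $T=\{k_1<\dots<k_j\}$, put $y_T=y_{k_1}'\cdots y_{k_j}'$. This string records the selected entries and their order, but not the set $T$.

**Definition 2.3 (Interaction Complexity [3, Definition 4.7]).** Set $Kc_1=Kc$ and
$$Kc_q(y_1;\dots;y_q\mid z)=Kc_{q-1}(y_1;\dots;y_{q-1}\mid z)-Kc_{q-1}(y_1;\dots;y_{q-1}\mid y_q'z).$$
For a $q$-tuple $x$ and the empty condition, we write $Kc_q(x)$.

For a function $f$ on the subsets of $[q]$, define
$$\operatorname{Alt}f=\operatorname{Alt}_Tf(T)=\sum_{T\subseteq[q]}(-1)^{|T|+1}f(T).$$
Shannon's interaction information is $I_q(Y_1;\dots;Y_q\mid Z)=\operatorname{Alt}_TH(Y_T,Z)$. For a distribution $P$ on $q$-tuples, $I_q(P)$ denotes the interaction information of the coordinates. Unrolling Definition 2.3 and applying the chain rule gives
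$$Kc_q(y_1;\dots;y_q\mid z)=\sum_{T\subseteq\{2,\dots,q\}}(-1)^{|T|}Kc(y_1\mid y_Tz)=\operatorname{Alt}_TK(y_Tz)+O(2^q).\tag{4}$$

Let $f_j$ be the average of $f$ over the sets of size $j$. By Pascal's rule,
$$\operatorname{Alt}f=\sum_{j=0}^q(-1)^{j+1}\binom qjf_j=\sum_{j=0}^{q-1}(-1)^j\binom{q-1}{j}(f_{j+1}-f_j).\tag{5}$$

**Lemma 2.4.** *Let $f,g$ be real functions on the subsets of $[q]$, and let $L,R\ge0$. Assume*
$$-L\le f_{j+1}-f_j\le g_{j+1}-g_j+L\quad(0\le j<q),\qquad g_{q-i}-g_i\le R\quad(0\le i<q/2).$$
*Then $-\beta_q^-R-2^qL\le\operatorname{Alt}f\le\beta_q^+R+2^qL$.*

*Proof.* Put $b_j=\binom{q-1}{j}$ and $e_j=f_{j+1}-f_j+L\ge0$. Since $\sum_j(-1)^jb_j=0$, Equation (5) gives
$$\pm\operatorname{Alt}f=\sum_j\pm(-1)^jb_je_j\le\sum_j\min(b_j,\beta_q^\pm)\,e_j\le\sum_j\min(b_j,\beta_q^\pm)(g_{j+1}-g_j)+2^qL.$$
For $0\le s<\beta_q^\pm$, the set $\{j:b_j>s\}$ is an interval $[i,q-1-i]$ with $i<q/2$. The increments of $g$ over this interval sum to $g_{q-i}-g_i\le R$. Integrating over $s$ bounds the last sum by $\beta_q^\pm R$. ∎

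Taking $f=g=-u$ gives the form that we use most often.

**Corollary 2.5.** *Let $u\ge0$ and $L\ge0$. Assume $u(T\cup\{k\})\le u(T)+L$ for all $T,k$, and $u(T)\le R$ whenever $|T|<q/2$. Then $|\operatorname{Alt}u|\le B_{q-1}R+2^qL$.*

### 2.3 Secret Sharing

We recall Shamir's scheme [8]. Let $2^a>q$, and fix distinct nonzero points $\xi_1,\dots,\xi_q$ of $\mathbb F_{2^a}$, computably from $a$ and $q$. To *share a random secret $s\in\mathbb F_{2^a}$ with threshold $\tau$*, choose a polynomial $p$ of degree less than $\tau$ with $p(0)=s$ and independent uniform other coefficients. The $i$-th share is the $a$-bit string $p(\xi_i)$.

Given $s$, any $j<\tau$ shares are independent and uniform. Any $j\ge\tau$ shares determine $p$. In particular, the joint entropy of $j$ shares does not depend on which shares are selected.

## 3 The Asymmetry of Interaction Complexity

We formulate the main theorem in Section 3.1 and give the construction behind its lower bound in Section 3.2. Section 3.3 treats strings of bounded length.

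### 3.1 A Formulation of the Main Theorem

To compare $Kc_q$ with other possible definitions, we measure two defects of an arbitrary function of $q$ strings. The function need not be computable in any sense.

**Definition 3.1 (Asymmetry, Bias).** Let $F:(\{0,1\}^*)^q\to\mathbb R$. Its *asymmetry* $\operatorname{asym}(F)$ is the supremum of $|F(x)-F(\tilde x)|$ over all tuples $x$ and all reorderings $\tilde x$ of $x$. Its *bias* $\operatorname{bias}(F)$ is the least $b\in[0,\infty]$ such that
$$|\operatorname E_PF-I_q(P)|\le B_{q-1}K(P)+b$$
for every finitely supported distribution $P$ with rational probabilities.

Proposition 5.2 shows that no $F$ admits a smaller coefficient of $K(P)$ with finite $b$.

**Theorem 3.2 (Asymmetry and Its Trade-Off with Bias).** *Let $q\ge2$ and $D_q=B_q(\log t!+q)$.*

1. *Interaction complexity satisfies*
$$\operatorname{asym}(Kc_q)=B_q\log t!+O(2^q\log q),\qquad\operatorname{bias}(Kc_q)=\tfrac12B_q\,q+O(2^q\log q).$$
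*In particular, $\operatorname{asym}(Kc_q)\sim2^q\sqrt{q/2\pi}\,\log q$ as $q\to\infty$.*
2. *Every function $F$ of $q$ strings satisfies*
$$\operatorname{asym}(F)+2\operatorname{bias}(F)\ge D_q-O(2^q\log q).$$
3. *For every $\theta\in[0,1]$, some $F$ has $\operatorname{asym}(F)=\theta D_q$ and $2\operatorname{bias}(F)=(1-\theta)D_q$, both up to $O(2^q\log q)$.*

Thus the bias of any symmetric definition is at least $(\frac12-o(1))\log q$ times that of $Kc_q$.

The endpoints in part 3 come from two variants of Equation (4). The first forgets the order of each sublist, and the second conditions on its positions:
$$F^{\rm set}(x)=\operatorname{Alt}_TK(\operatorname{sort}(x_T)),\qquad F^{\rm pos}(x)=\operatorname{Alt}_TKc(x_T\mid T).$$
Here sorting is lexicographic and keeps repetitions, and $T$ is coded as a string of $q$ bits.

**Proposition 3.3 (See Proof 1).** *For all $q$-tuples $x$ and all computable distributions $P$ of finite entropy,*
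$$\begin{aligned}
|F^{\rm set}(x)-Kc_q(x)|&\le\tfrac12B_q\log t!+O(2^q\log q),\\
|Kc_q(x)-F^{\rm pos}(x)|&\le\tfrac12B_q\,q+O(2^q\log q),\\
|\operatorname E_PF^{\rm pos}-I_q(P)|&\le B_{q-1}K(P)+O(2^q\log q).
\end{aligned}$$

The lower bound rests on an exact statement about Shannon entropy.

**Proposition 3.4.** *There are random $q$-tuples $x^1,x^2$ that are always reorderings of each other, whose laws $P_1,P_2$ are finitely supported, rational, and of complexity $O(\log q)$, such that*
$$|I_q(P_1)-I_q(P_2)|=B_q\log\frac{q!}{(q-t)!}.$$

We prove it in Section 3.2. First we deduce the theorem.

*Proof of Theorem 3.2.* For any $F$, we have $|\operatorname EF(x^1)-\operatorname EF(x^2)|\le\operatorname{asym}(F)$. Hence
$$B_q\log\frac{q!}{(q-t)!}\le\operatorname{asym}(F)+2\operatorname{bias}(F)+B_{q-1}\big(K(P_1)+K(P_2)\big).$$
Since $q!/(q-t)!=t!\,B_q$ and $\log B_q=q-O(\log q)$, part 2 follows.

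The function $F^{\rm set}$ is exactly symmetric. Proposition 3.3 and the triangle inequality therefore give the following upper bounds, each up to $O(2^q\log q)$.

| $F$ | $\operatorname{asym}(F)$ | $2\operatorname{bias}(F)$ |
|---|---|---|
| $F^{\rm set}$ | $0$ | $D_q$ |
| $Kc_q$ | $B_q\log t!$ | $B_q\,q$ |
| $F^{\rm pos}$ | $D_q$ | $0$ |

Each row sums to $D_q$, so part 2 forces all these bounds to be tight. This proves part 1, with the asymptotic formula following from Stirling's approximation. Asymmetry and bias are convex in $F$, so the same argument applied to $\theta F^{\rm pos}+(1-\theta)F^{\rm set}$ proves part 3. ∎

### 3.2 Explicit Construction of the Two Orders

We prepare a deck of $q$ numbered cards and two random shuffles. Each card carries one share of each shuffle. The first shuffle can be reconstructed from $t$ cards, while the second needs $t+1$.

*Proof of Proposition 3.4.* Let $a=\lceil\log q!\rceil+1$, and embed the permutations of $[q]$ computably in $\mathbb F_{2^a}$. Choose independent uniform permutations $\pi^1,\pi^2$. Share them independently, using polynomials $p^1,p^2$ and thresholds $\tau_1=t$, $\tau_2=t+1$. Define
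$$c_i=\big(i,\ p^1(\xi_i),\ p^2(\xi_i)\big),\qquad x^r=\big(c_{\pi^r(1)},\dots,c_{\pi^r(q)}\big)\quad(r=1,2).\tag{6}$$
Each card $c_i$ is written as a string of $\lceil\log q\rceil+2a$ bits. Both laws are computable from $q$.

Let $h_r(j)$ be the entropy of $j$ shares of $\pi^r$. Fix a set $T$ of $j$ positions. The sublist $x^r_T$ consists of the sequence of labels $\lambda=(\pi^r(k))_{k\in T}$ and the shares of both secrets at these labels. The polynomial $p^{3-r}$ is independent of $p^r$, which determines $\lambda$. Its shares therefore contribute $h_{3-r}(j)$ to the entropy.

If $j<\tau_r$, the shares of $p^r$ are uniform given $\pi^r$. Together with $\lambda$, they have entropy $h_r(j)+\log(q!/(q-j)!)$. If $j\ge\tau_r$, these shares and $\lambda$ determine $p^r$ and are determined by it, so their entropy is $h_r(j)$. Thus
$$H(x^r_T)=h_1(j)+h_2(j)+\mathbf 1[j<\tau_r]\log\frac{q!}{(q-j)!}.$$
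The expressions for $r=1$ and $r=2$ differ only at $j=t$. There are $B_q$ sets of this size, and they all have the same sign in the alternating sum. ∎

### 3.3 Consequences for Strings of Bounded Length

Let $A(q,\ell)$ be the asymmetry of $Kc_q$ on tuples whose entries have at most $\ell$ bits.

**Theorem 3.5 (See Proof 2).** *For all $q\ge2$ and $\ell\ge0$,*
$$A(q,\ell)=B_q\min\big(\ell/2,\ \log t!\big)+O(2^q\log q).$$
*If $\ell\le2\log t!$, every such tuple satisfies $|Kc_q(x)|\le\frac14B_q\ell+O(2^q\log q)$.*

For $\ell\le2\log t!$, the asymmetry thus equals the width of the whole range of $Kc_q$, up to the error term. Since $2^q\log q=O(B_q\sqrt q\log q)$, we obtain:

**Corollary 3.6.** *Let $q\to\infty$ with $\ell\le2\log t!$ and $\ell/(\sqrt q\log q)\to\infty$. Then there are $q$ strings of length at most $\ell$ whose interaction complexity is $(\frac14+o(1))B_q\ell$ in one order and $-(\frac14+o(1))B_q\ell$ in another. Asymptotically, these are the largest and smallest values possible at this length.*

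For example, this applies to $q$ strings of at most $q$ bits each.

## 4 The Error in Hu's Theorem

Let $x$ be an $n$-tuple of strings. For $I=\{i_1<\dots<i_k\}\subseteq[n]$, write $x[I]=x_{i_1}'\cdots x_{i_{k-1}}'x_{i_k}$ for the code of the subtuple used in [3]. The string $x[\emptyset]$ is empty. The subtuple can be recovered from $x[I]$ and $|I|$.

Let $\widetilde X_1,\dots,\widetilde X_n$ be the disks of a Venn diagram, and put $\widetilde X_I=\bigcup_{i\in I}\widetilde X_i$. The measure of [3, Theorem 4.8] is the unique signed measure $\mu_x$ on the atoms with $\mu_x(\widetilde X_I)=Kc(x[I])$ for all $I\ne\emptyset$. That theorem says that the following quantity is finite.

**Definition 4.1.** Let $\operatorname{Err}(n,q)$ be the supremum of
$$\Big|Kc_q\big(x[L_1];\dots;x[L_q]\mid x[J]\big)-\mu_x\Big(\bigcap_{k=1}^q\widetilde X_{L_k}\setminus\widetilde X_J\Big)\Big|$$
over all $n$-tuples $x$ and all $L_1,\dots,L_q,J\subseteq[n]$.

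**Theorem 4.2 (See Proof 4).** *For all $n\ge1$ and $q\ge2$,*
$$\operatorname{Err}(n,q)=\tfrac14B_q\,q\,(n-q)_++O\big(2^q(n+\log q)\big).$$
*Moreover, there is an $n_0$ such that $\operatorname{Err}(n,q)=\Theta(2^qn\sqrt q)$ uniformly for $n\ge n_0$ and $2\le q\le n/2$.*

In particular, the error is linear in $n$ for each fixed $q\ge2$. If $q\to\infty$ and $q\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$, it is asymptotic to $2^q(n-q)\sqrt{q/8\pi}$.

*Sketch of Proof.* The list of subtuples $x[L_k]$ records which entries belong to which $L_k$, while the diagram sees only their unions. For the lower bound, $q$ entries carry secret shares of the membership table of the other $n-q$ entries.

For the upper bound, we must also exclude constructions that reserve substantially fewer than $q$ entries for this purpose. In such a construction, almost all terms of the alternating sum nearly cancel in pairs, by the next lemma. ∎

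Given finite sets $L_1,\dots,L_q$, call $\{T,T\cup\{k\}\}$ a *neutral pair* if $k\notin T$ and $L_k\subseteq\bigcup_{j\in T}L_j$.

**Lemma 4.3 (See Proof 3).** *If $|L_1\cup\dots\cup L_q|\le q-d$, then disjoint neutral pairs cover all but a fraction of at most $(2/3)^d$ of the subsets of $[q]$.*

## 5 Expected Interaction Complexity

The comparison with entropy in [3] passes through Hu's theorem and inherits its error. A direct argument gives a better bound.

**Theorem 5.1 (See Proof 5).** *Let $q\ge2$, and let $X$ be a random $n$-tuple of strings with a computable law $P$ of finite entropy. For $L_1,\dots,L_q,J\subseteq[n]$, put*
$$G=\operatorname EKc_q\big(X[L_1];\dots;X[L_q]\mid X[J]\big)-I_q\big(X[L_1];\dots;X[L_q]\mid X[J]\big).$$
*Then*
$$-\beta_q^-K(P)-O\big(2^q(n+\log q)\big)\le G\le\beta_q^+K(P)+O\big(2^q(n+\log q)\big).$$

Neither coefficient of $K(P)$ can be lowered, even by changing the definition of interaction complexity.

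**Proposition 5.2 (See Proof 6).** *Fix $q\ge2$ and any real function $F$ of $q$ strings. Suppose that finite constants $\gamma^+,\gamma^-,b\ge0$ satisfy*
$$-\gamma^-K(P)-b\le\operatorname E_PF-I_q(P)\le\gamma^+K(P)+b$$
*for all finitely supported rational $P$. Then $\gamma^+\ge\beta_q^+$ and $\gamma^-\ge\beta_q^-$.*

**Example 5.3.** For mutual information, Gács, Tromp, and Vitányi [7] place $G$ between $-K(P)$ and $2K(P)$, up to additive constants. The optimal interval is $[-K(P),K(P)]$. For three variables it is $[-2K(P),K(P)]$, and for four it is $[-3K(P),3K(P)]$.

## 6 Discussion

### 6.1 Major Findings

Each leading term above is $B_{q-1}\approx B_q/2$ times the number of bits that can be hidden from a sublist of about $q/2$ entries. These bits describe the order of the sublist ($\log t!$ bits), its positions (about $q$ bits), a membership table (about $(n-q)q/2$ bits), or the distribution ($K(P)$ bits). The asymmetry has an extra factor of two because two orders can err in opposite directions.

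### 6.2 The Context of this Work

Entropy and Kolmogorov complexity satisfy the same linear inequalities up to logarithmic terms [9]. That theorem concerns one inequality at a time. Our results concern the growth of the error as the number of terms increases.

Lemma 2.4 is a Sperner-type estimate. For the indicator of a simplicial complex on $q$ vertices, it reduces to the bound $B_{q-1}$ on the reduced Euler characteristic, which follows from the work of Björner and Kalai [10]. Building a matching by successive branching, as we do for Lemma 4.3, is a standard idea in the study of evasiveness [11].

Ibinson, Linden, and Winter [12] used secret sharing to show that monotonicity and nonnegativity are the only universal constraints on the relative entropies of marginals. Proposition 5.2 adapts their idea. Secret sharing has also been studied for individual strings [13, 14]. In our other lower bounds, the secret specifies the arrangement of its own shares.

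### 6.3 Unanswered Questions and Future Directions

**Degrees close to the number of variables.** Theorem 4.2 does not determine the order of the error when $n-q=O(\sqrt n)$ or $q>n$. Reordered arguments describe the same region, so $\operatorname{Err}(q,q)\ge\frac12\operatorname{asym}(Kc_q)$. This leaves $\operatorname{Err}(q,q)$ between the orders $2^q\sqrt q\log q$ and $2^qq$.

**Lower-order terms.** For strings of length $O(\sqrt q\log q)$, Theorem 3.5 gives only an upper bound. We also do not know the optimal additive term in Theorem 5.1 for general $L_1,\dots,L_q,J$.

### 6.4 Conclusion

In high degree, the order of the arguments can determine even the sign of interaction complexity. Another definition can reduce this dependence, but only by increasing its worst-case deviation from interaction information.

## A Proofs for Section 3

**Proof 1 for Proposition 3.3.**

*First inequality.* Put $s_T=\operatorname{sort}(x_T)$ and $u(T)=Kc(x_T\mid s_T)$. Since $s_T$ is computable from $x_T$, the chain rule gives
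$$K(x_T)=K(s_T)+u(T)+O(1).$$
Specifying a permutation shows $u(T)\le\log|T|!+O(1)$.

Let $T^+=T\cup\{k\}$. The position of $x_k$ in $s_{T^+}$ lets us recover $s_T$ from $s_{T^+}$. This position and the position of $x_k$ in $x_{T^+}$ let us recover $x_{T^+}$ from $(x_T,s_{T^+})$. Lemma 2.1 gives $u(T^+)\le u(T)+O(\log q)$. Apply Corollary 2.5, together with (2) and (4).

*Second inequality.* Now put $u(T)=Kc(T\mid x_T)\le q+O(\log q)$. The chain rule gives
$$Kc(x_T\mid T)=K(x_T)+u(T)-K(T)+O(1).$$
Both $K(x_T\mid x_{T^+})$ and $K(T^+\mid T)$ are $O(\log q)$. Hence Lemma 2.1 again gives $u(T^+)\le u(T)+O(\log q)$. Toggling the element $1$ changes $K(T)$ by $O(1)$, so $\operatorname{Alt}_TK(T)=O(2^q)$. We conclude as before.

*Third inequality.* Let $X$ have law $P$, and put
$$f(T)=\operatorname EKc(X_T\mid T)-H(X_T)=\Delta\big((T,X_T)\big)-K(T)+O(1).$$
The law of $X_T$ can be approximated from below using $T$ and a program for $P$. Noiseless coding and the coding theorem give $0\le f(T)\le K(P)+O(1)$.

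The pair $(T,X_T)$ is computable from $(T^+,X_{T^+})$ and $k$, and $|K(T^+)-K(T)|=O(\log q)$. By Lemma 2.2, $f(T^+)\ge f(T)-O(\log q)$. Since $\operatorname{Alt}f=\operatorname E_PF^{\rm pos}-I_q(P)$, Lemma 2.4 with $g=f$ finishes the proof. ∎

**Proof 2 for Theorem 3.5.**

*Upper bound.* Theorem 3.2 covers $\ell\ge2\log t!$. Assume $\ell\le2\log t!$, so that $\ell\le q\log q$. If $q=2$, then $\ell=0$ and the claims are immediate.

For $q\ge3$, consider $u(T)=Kc(x_1\mid x_T)$ on the subsets of $\{2,\dots,q\}$. We have $u\le\ell+O(\log q)$. By Lemma 2.1, adding an element to $T$ increases $u$ by at most $O(\log q)$. Equation (4) and Corollary 2.5, applied with $q-1$ in place of $q$, give
$$|Kc_q(x)|\le B_{q-2}\,\ell+O(2^q\log q)\le\tfrac14B_q\ell+O(2^q\log q).$$
The asymmetry is at most twice this bound.

*Lower bound.* Put
$$a=\Big\lfloor\min\Big(\frac{\ell-\lceil\log q\rceil}{2},\ \log t!\Big)\Big\rfloor.$$
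If $2^a\le q$, the claimed main term is absorbed by the error term. So assume $2^a>q$.

We first choose a small family of shuffles. Let $\Phi$ be a uniformly random map from $\mathbb F_{2^a}$ to the orderings of $[q]$. Let $s,\tilde s$ be uniform field elements and $S$ a uniform $t$-subset of $[q]$, all independent. The orderings $\Phi(s)$ and $\Phi(\tilde s)$ agree on $S$ with probability at most
$$2^{-a}+1/t!\le2^{1-a}.$$
Some fixed $\Phi$ therefore satisfies the bound $2^{1-a}$. Take the first such $\Phi$, which is computable from $q$ and $a$.

For a uniform $j$-subset $S$, let $\eta_j$ be the conditional entropy, given $S$, of the order that $\Phi(s)$ induces on $S$. Entropy is at least the negative logarithm of the collision probability. Jensen's inequality then gives $\eta_t\ge a-1$.

Now repeat construction (6), sharing independent uniform secrets $s^1,s^2\in\mathbb F_{2^a}$ and setting $\pi^r=\Phi(s^r)$. Every card has length at most $\ell$.

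Let $T$ be an independent uniform set of $j$ positions. Its set of labels $S=\pi^r(T)$ is uniform and independent of both polynomials. The string $x^r_T$ encodes exactly the set $S$, the shares on $S$, and the induced order on $S$. Given $S$, this order is independent of the shares if $j<\tau_r$, and determined by them otherwise. With $h_r(j)$ again the entropy of $j$ shares,
$$H(x^r_T)=\log\binom qj+h_1(j)+h_2(j)+\mathbf 1[j<\tau_r]\,\eta_j.$$
The law of $x_T^r$ is specified by $q,a,j,r$. By (3), its expected complexity is within $O(\log q)$ of this entropy. Equations (4) and (5) now give
$$|\operatorname EKc_q(x^1)-\operatorname EKc_q(x^2)|\ge B_q(a-1)-O(2^q\log q).$$
Some realization has a difference at least this large. Finally, $a=\min(\ell/2,\log t!)-O(\log q)$. ∎

## B Proofs for Section 4

**Proof 3 for Lemma 4.3.** For an indexed family $\mathcal L$ of sets, define its *deficiency* as the number of sets minus the size of their union. Let $\phi(\mathcal L)$ be the least fraction of index sets left uncovered by disjoint neutral pairs. Put $\rho=2/3$.

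We prove by induction on the number of sets that deficiency $d$ implies $\phi(\mathcal L)\le\rho^d$. This is trivial for $d\le0$. If some $L_k$ is empty, toggling $k$ gives $\phi(\mathcal L)=0$. Assume therefore that all sets are nonempty.

For any index $k$, put $\mathcal L_0=(L_j)_{j\ne k}$ and $\mathcal L_1=(L_j\setminus L_k)_{j\ne k}$. Matching the sets without $k$ and the sets with $k$ separately gives
$$\phi(\mathcal L)\le\tfrac12\big(\phi(\mathcal L_0)+\phi(\mathcal L_1)\big).$$
The two deficiencies satisfy $d_0\ge d-1$ and $d_1=d-1+|L_k|$. We choose $k$ according to four cases.

1. Suppose $L_j\subseteq L_k$ for some $j\ne k$. Then $\mathcal L_1$ contains an empty set, so $\phi(\mathcal L)\le\frac12\rho^{d-1}=\frac34\rho^d$.
2. Suppose $|L_k|\ge3$. Then $\phi(\mathcal L)\le\frac12(\rho^{-1}+\rho^2)\rho^d=\frac{35}{36}\rho^d$.
3. Suppose $L_k$ has an element that lies in no other set. Then $d_0,d_1\ge d$, and the bound follows.
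4. Otherwise, the sets are the edges of a simple graph of minimum degree at least two. Take any edge $L_k=\{a,b\}$. There is an edge $L_j=\{a,c\}$ with $c\ne b$, and a further edge $L_i$ containing $c$. Since $L_j\setminus L_k\subseteq L_i\setminus L_k$, the estimate of case 1 applies to $\mathcal L_1$. Hence
$$\phi(\mathcal L)\le\tfrac12\big(\rho^{d-1}+\tfrac34\rho^{d+1}\big)=\rho^d.\qquad∎$$

For the next proofs, fix $x,L_1,\dots,L_q,J$, and put $\Lambda=n+\log q$. Let $y_k=x[L_k]$, and define
$$U_T=J\cup\bigcup_{k\in T}L_k,\qquad w_T=y_T\,x[J],\qquad m_T=x[U_T].$$
Thus $w_T$ is a list of $|T|+1$ blocks, and $m_T$ is their merged version. Set
$$u(T)=Kc(w_T\mid m_T),\qquad v(T)=Kc(m_T\mid w_T).$$
By inclusion–exclusion, the region in Definition 4.1 has measure $\operatorname{Alt}_T\mu_x(\widetilde X_{U_T})$. By (4) and the chain rule, the signed error in that definition is therefore
$$\operatorname{Alt}_T\big(K(w_T)-K(m_T)\big)+O(2^q)=\operatorname{Alt}u-\operatorname{Alt}v+O(2^q).\tag{7}$$

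**Lemma B.1.** *Let $T^+=T\cup\{k\}$.*

1. *$u(T^+)\le u(T)+O(\Lambda)$ and $v(T^+)\le v(T)+O(\Lambda)$.*
2. *If $U_T=U_{T^+}$, then $|u(T^+)-u(T)|=O(\Lambda)$.*
3. *$u(T)\le n|T|+O(\Lambda)$ and $v(T)=O(n\log q)$.*

*Proof.* The sets $U_T,L_k$ and the rank of $k$ in $T^+$ can be described with $O(\Lambda)$ bits. Given these data, we can compute

- $m_T$ from $m_{T^+}$, and $w_{T^+}$ from $(w_T,m_{T^+})$;
- $w_T$ from $w_{T^+}$, and $m_{T^+}$ from $(m_T,w_{T^+})$.

Lemma 2.1 proves part 1. In part 2, the conditions $m_T$ and $m_{T^+}$ coincide, so deleting a block also gives $u(T)\le u(T^+)+O(\log q)$.

The bound on $u$ in part 3 follows by specifying $n$, $|T|$, $J$, and the sets $L_k$ for $k\in T$, in order.

To bound $v$, specify $n$ and $|T|$, and assign each $i\in U_T$ to one block containing it. The set $U_T$ and this assignment cost $O(n\log q)$ bits. For each block $r$ that receives $n_r\ge1$ indices, also specify its number of entries and which of them were assigned to it. Entries within a block appear in increasing index order, so these data recover $m_T$ from $w_T$. The cost for block $r$ is $O(n_r\log(en/n_r))$. Using $\log z\le z$, we have
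$$n_r\log\frac{en}{n_r}\le n_r\log\big(e(q+1)\big)+\frac{n}{q+1}.$$
There are at most $q+1$ blocks and $\sum_r n_r\le n$, so the total cost is $O(n\log q)$. ∎

**Proof 4 for Theorem 4.2.**

*Upper bound.* Lemma B.1 and Corollary 2.5 give
$$|\operatorname{Alt}v|=O(B_q\,n\log q+2^q\Lambda)=O(2^q\Lambda).$$
By (7), it remains to bound $\operatorname{Alt}u$.

If $n\ge q^2$, the same two results give $|\operatorname{Alt}u|\le\frac14B_qqn+O(2^q\Lambda)$. This suffices because $B_qq^2\le2^qn$.

Assume now that $n<q^2$, and put $d=\lceil2\log q\rceil$. Call $i\in[n]$ *heavy* if it lies in $J$ or in at least $3\log q$ of the sets $L_k$. Call all other indices *light*.

Suppose first that there are more than $q-d$ light indices. Then $q=O(n)$, and there are fewer than $n-q+d$ heavy indices. We describe the membership table of $w_T$ as follows. Specify $|T|$, $J$, and the set of heavy indices. Use $|T|$ bits for each heavy index. For each light index, list the blocks containing it, using $O(\log^2q)$ bits. For $|T|<q/2$, this gives
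$$u(T)\le\tfrac q2(n-q)_++O(n\log^2q).$$
Corollary 2.5 and (2) give the required bound, since $B_q\log^2q=O(2^q)$.

Suppose instead that there are at most $q-d$ light indices. Apply Lemma 4.3 to the light parts of the sets $L_k$. The uncovered fraction is at most $(2/3)^d\le1/q$. Also, $U_T$ misses a heavy index for at most a fraction $nq^{-3}\le1/q$ of all $T$.

Hence all but $3\cdot2^q/q$ of the sets lie in disjoint pairs $\{T,T^+\}$ with $U_T=U_{T^+}$. By Lemma B.1, each such pair contributes $O(\Lambda)$ to $\operatorname{Alt}u$, and each remaining set contributes $O(nq)$. Thus $|\operatorname{Alt}u|=O(2^q\Lambda)$.

*Lower bound.* We may assume $q<n$. Choose independent uniform subsets $R_1,\dots,R_q$ of $\{q+1,\dots,n\}$. Put $L_k=\{k\}\cup R_k$ and $J=\emptyset$. Regard $(R_1,\dots,R_q)$ as a secret of $a=q(n-q)$ bits, and share it with threshold $\tau$.

Let $x_i$ consist of the label $i$, written with $\lceil\log n\rceil$ bits, followed by the $i$-th share if $i\le q$ and by $a$ zeros otherwise. All entries have the same length, so their subtuple codes can be parsed uniquely.

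Let $T$ be an independent uniform $j$-subset of $[q]$. Both $w_T$ and $m_T$ encode $T$ and the shares on $T$. In addition, $w_T$ encodes $(R_k)_{k\in T}$, whereas $m_T$ encodes only their union. Therefore
$$H(w_T)-H(m_T)=\mathbf 1[j<\tau]\,\delta_j,\qquad\delta_j=(n-q)j-H(R_1\cup\dots\cup R_j)\ge(n-q)(j-1).$$
Both laws have complexity $O(\log n)$. By (3), (5), and (7), the expected signed error is
$$\sum_{j<\tau}(-1)^{j+1}\binom qj\delta_j+O(2^q\log n).$$
For $\tau=t+1$ and $\tau=t+2$, the two sums differ by $\binom q{t+1}\delta_{t+1}$ in absolute value. One of them is at least half as large as this difference. Some realization consequently shows
$$\operatorname{Err}(n,q)\ge\tfrac12\binom q{t+1}\,t\,(n-q)-O(2^q\log n).\tag{8}$$
Finally,
$$\binom q{t+1}t=B_q\frac{t(q-t)}{t+1}\ge B_q\max\Big(\frac q2-1,\ \frac q4\Big).$$
The first entry of the maximum gives the lower bound in the main formula. For $q\le n/2$, the second gives $\operatorname{Err}(n,q)\ge\frac1{16}B_qqn-O(2^q\log n)$. This is $\Omega(2^qn\sqrt q)$ once $n$ exceeds a constant. ∎

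## C Proofs for Section 5

**Proof 5 for Theorem 5.1.** Use the notation of Appendix B with the random tuple $X$ in place of $x$. For fixed $T$, the strings $w_T$ and $m_T$ are functions of each other, so they have the same entropy. The law of $m_T$ can be approximated from below using $U_T$ and a program for $P$. Hence $0\le\Delta(m_T)\le K(P)+O(n)$. By Lemma B.1, all expectations below are finite.

Put
$$f(T)=\Delta(w_T),\qquad g(T)=\Delta(m_T)-\operatorname Ev(T).$$
Equation (4) gives $G=\operatorname{Alt}f+O(2^q)$. The chain rule gives $f(T)=g(T)+\operatorname Eu(T)+O(1)$.

Deleting a block turns $w_{T^+}$ into $w_T$. Lemma 2.2 and part 1 of Lemma B.1 therefore give
$$-O(\Lambda)\le f(T^+)-f(T)\le g(T^+)-g(T)+O(\Lambda).$$
Averaging gives the same inequalities between consecutive levels. By part 3 of Lemma B.1, the values of $g$ lie in an interval of length $R=K(P)+O(n\log q)$. The result follows from Lemma 2.4, since $B_{q-1}\,n\log q=O(2^qn)$. ∎

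**Proof 6 for Proposition 5.2.** In this proof, implied constants may also depend on $q,\gamma^\pm,b$.

Fix $\tau\in[q]$. Let $P$ be the law of the $q$ shares of a uniform secret $s\in\mathbb F_{2^a}$ with threshold $\tau$. Let $P_s$ be their law given $s$. Then
$$K(P)=O(\log a),\qquad K(P_s)\le a+O(\log a).$$
Any $j$ shares have entropy $a\min(j,\tau)$ under $P$ and $a\min(j,\tau-1)$ under $P_s$. By (5),
$$I_q(P)-I_q(P_s)=(-1)^{\tau-1}\binom{q-1}{\tau-1}a.$$
The hypothesis applied to $P$ gives $\operatorname E_PF-I_q(P)=O(\log a)$. Since $P$ is the average of the $P_s$,
$$2^{-a}\sum_s\big(\operatorname E_{P_s}F-I_q(P_s)\big)=(-1)^{\tau-1}\binom{q-1}{\tau-1}a+O(\log a).$$
Apply the hypothesis to each $P_s$, divide by $a$, and let $a\to\infty$. Odd values of $\tau$ give $\gamma^+\ge\beta_q^+$, and even values give $\gamma^-\ge\beta_q^-$. ∎
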